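# Beyond the Cut-off: Nested Equilibria of Location Based Random Access Games with Dependent Node Locations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the random access game of Inaltekin, Chiang and Poor, each node knows only its own distance to a sink, the nearest transmitter succeeds, and an indifferent node backs off. With independent distances, equilibrium strategies are cut-offs. This paper determines what replaces the cut-off when the distances are dependent. For every symmetric, positive, continuously differentiable joint density and arbitrary failure costs, a pure Nash equilibrium exists and is unique up to relabeling nodes of equal cost. Neither the sign nor the strength of the dependence is restricted. The equilibrium transmission regions are nested, and they consist of finitely many rings if the density is real-analytic.

Conversely, take equal costs and a nested pattern with finitely many switches, made by one node at a time, in which all nodes transmit near the sink and none near the boundary. Every such pattern is the equilibrium of some smooth density. Examples show that uniqueness can fail for Lipschitz densities, that the finite-ring property can fail without symmetry, and that arbitrarily weak clustering can make the throughput jump to one.

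## Categories and Subject Descriptors

C.2 [**Computer-Communication Networks**]: Wireless communication

## 1. INTRODUCTION

### 1.1 Background and Motivation

Wireless nodes are seldom placed independently. Users gather at hotspots, and planned deployments keep sensors apart. In such networks, a node's own position tells it something about the positions of its competitors.

The game of [1] draws locations from a spatial point process, but it assumes that the distances to the sink are independent and identically distributed. Moving outward can then only hurt a node, so each node transmits up to a critical distance. Dependence breaks this argument. A distant node may infer that its competitors are distant too, and so transmit where a closer node would not. It is then unclear whether a pure equilibrium exists at all.

We study the game for a general point process with $n$ points. Assigning the points to the nodes uniformly at random makes the joint density of the distances symmetric. Suppose that this density is also positive and $C^1$. Our main result, Theorem 3, is that the game has exactly one Nash equilibrium up to relabeling nodes of equal cost.

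In this equilibrium the nodes can be ranked so that, at every distance, those willing to transmit form an initial segment of the ranking. Thus the cut-off in distance is replaced by a cut-off in rank. The length of the segment can rise and fall arbitrarily often as the distance grows (Theorem 5). Cut-offs in distance return under a negative dependence condition (Theorem 6).

A node is affected only by nearer transmitters, which suggests solving the game outward from the sink. The difficulty arises when several identical nodes become indifferent at the same distance. Just beyond it, each may want to transmit only if the others do not, and there is no next distance at which to continue an induction. We show that such a group splits in a forced way, leaving at most one member undecided.

### 1.2 Related Work

Random access with private channel information and multipacket reception is studied in [2] and [3]. As in [1], threshold strategies arise there from a success probability that is monotone in a node's own state. The general theory of monotone equilibria [4] needs a similar single-crossing property, which our game lacks.

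It is known that correlation can destroy monotone equilibria. Landsberger and Tsirelson [5] showed this for auctions with participation costs, and Karp, Lee and Mason [6] for a global game with congestion. Harrison and Jara-Moroni [7] used an ordering of the players by cost to prove uniqueness in global games with strategic substitutes and small noise. Their ordering is the closest precedent we know for ours. Here costs may coincide, and no small-noise limit is taken.

For general Bayesian games, Milgrom and Weber [8] give conditions for mixed equilibria, but pure equilibria can fail to exist when types are correlated [9]. The pure existence theorems in [8], [9] and [10] impose independence or coarseness conditions on the players' information, which we do not assume. Our equilibrium conditions also resemble a relay feedback system. The uniqueness criterion for such systems in [11] is a P-matrix condition, whereas our coupling matrix has zero diagonal.

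## 2. NETWORK MODEL AND NODE STRATEGIES

### 2.1 Network Model

There are $n\ge2$ nodes in a disk of radius $R$ centered at the sink. Only the order of the distances $D_i$ matters, so we apply a common increasing change of scale and work with $X_i\in[0,1]$, for instance $X_i=(D_i/R)^2$. Let $f$ be the joint density of $(X_1,\dots,X_n)$.

DEFINITION 1. *The density $f$ is* regular *if it is symmetric, $C^1$ on $[0,1]^n$ and positive on $(0,1]^n$, and its one-dimensional marginal $m$ is positive on $[0,1]$.*

We assume regularity except in Examples 3 and 4. The model of [1] with a strictly increasing distribution function becomes $f\equiv1$ in the quantile scale.

Node $i$ observes $X_i$ only. It receives $0$ if it backs off, $1$ if it is the nearest transmitter, and $-c_i<0$ if it transmits and fails. Put $\theta_i=c_i/(1+c_i)$. We label the nodes so that $\theta_1\le\dots\le\theta_n$.

### 2.2 Node Strategies

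A strategy is a measurable function $s_i:[0,1]\to\{0,1\}$, where $1$ means transmit. Strategies that agree almost everywhere (a.e.) are identified. Let
$$h_j(x,y)=1-s_j(y)\mathbf 1\{y<x\}.$$
This equals $1$ when node $j$, located at $y$, does not block a packet sent from $x$. If $g_i(x)$ is the success probability of node $i$ given $X_i=x$, define
$$z_i(x)=m(x)\big(g_i(x)-\theta_i\big)=\int_{[0,1]^{n-1}} f(x,\mathbf y)\Big(\prod_{j\ne i}h_j(x,y_j)-\theta_i\Big)d\mathbf y. \tag{1}$$
The expected utility of transmitting is $(1+c_i)g_i-c_i$, which has the sign of $z_i$.

DEFINITION 2. *A profile $\mathbf s$ is a* Nash equilibrium on $[0,b]$ *if $s_i=\mathbf 1\{z_i>0\}$ a.e. on $[0,b]$ for every $i$. It is a* weak equilibrium on $[0,b]$ *if, a.e. on $[0,b]$, $s_i=1$ where $z_i>0$ and $s_i=0$ where $z_i<0$. We omit the interval when $b=1$.*

The first notion is that of [1], since correcting strategies on null sets changes no $z_i$. The second allows any pure resolution of ties.

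DEFINITION 3. *A profile is* nested *if $s_1\ge\dots\ge s_n$ a.e. A strategy has* finitely many rings *if it is the indicator of a finite union of intervals.*

## 3. BEST RESPONSES AND NASH EQUILIBRIA

### 3.1 Properties of Packet Success Probability

We begin with properties that hold for all profiles. For $i\ne j$, let
$$k_{ij}(x,y)=\int_{[0,1]^{n-2}} f(x,y,\mathbf w)\prod_{l\ne i,j}h_l(x,w_l)\,d\mathbf w .$$
Let $a_i(x)$ be the integral in (1) with $f$ replaced by $\partial_x f$.

PROPERTY 1. *We have $z_i(0)>0$. The values $z_i(x)$, $a_i(x)$ and $k_{ij}(x,y)$ depend only on the strategies of nodes other than $i$, restricted to $[0,x)$.*

PROOF. We have $z_i(0)=(1-\theta_i)m(0)$. The rest follows from the definition of $h_j$. □

PROPERTY 2. *The functions $z_i$ and $k_{ij}$ have a Lipschitz constant $L$, and the $a_i$ have a modulus of continuity, independent of the profile. Almost everywhere,*
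$$z_i'(x)=a_i(x)-\sum_{j\ne i}k_{ij}(x,x)s_j(x). \tag{2}$$

PROOF. We have $h_j(x+\epsilon,\cdot)=h_j(x,\cdot)-s_j\mathbf 1_{[x,x+\epsilon)}$. A product of these functions therefore changes on a set of measure at most $n\epsilon$. Since $f$ is $C^1$ on a compact cube, the first claim follows.

Now expand the product in $z_i(x+\epsilon)$. Terms containing two or more of the indicators contribute $O(\epsilon^2)$, so
$$z_i(x+\epsilon)-z_i(x)=\epsilon a_i(x)-\sum_{j\neq i}\int_x^{x+\epsilon}k_{ij}(x,y)s_j(y)\,dy+o(\epsilon).$$
Lebesgue's differentiation theorem gives (2). □

PROPERTY 3. *For $i\ne j$,*
$$z_i(x)-z_j(x)=(\theta_j-\theta_i)m(x)+\int_0^xk_{ij}(x,y)\big(s_i(y)-s_j(y)\big)dy. \tag{3}$$
*In particular, a nested profile has $z_1\ge\dots\ge z_n$. Moreover, for $x,y>0$ we have $k_{ij}(x,y)>0$ whenever $x<1$ or $z_i(x)\ge0$.*

PROOF. By symmetry of $f$, we have $k_{ij}=k_{ji}$ and
$$z_i(x)=\int_0^1k_{ij}(x,y)h_j(x,y)\,dy-\theta_im(x).$$
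Subtracting the same formula for $z_j$ gives (3). If $x<1$ or $z_i(x)\ge0$, then each $h_l(x,\cdot)$ with $l\ne i$ equals $1$ on a set of positive measure. Positivity of $f$ then gives the last claim. □

We will also use two standard facts about a Lipschitz function $z$.

- **(F1)** $z'=0$ a.e. on $\{z=0\}$.
- **(F2)** If $z(t)\ge0$ and $z'\ge0$ a.e. on $\{z<0\}$, then $z\ge0$ to the right of $t$.

### 3.2 Ordering of Best Response Strategies

We first show that a node which once becomes more aggressive than another stays so.

THEOREM 1. *Every weak equilibrium on $[0,b]$ is nested on $[0,b]$ after relabeling nodes of equal cost. If $z_i(x)=z_j(x)=0$ for some $x\le b$, then $c_i=c_j$ and $s_i=s_j$ a.e. on $[0,x]$.*

PROOF. Fix $i\ne j$, and put $\Delta=z_i-z_j$ and $u=s_i-s_j$. The equilibrium condition gives $u\Delta\ge0$ a.e. on $[0,b]$.

Suppose $\theta_i<\theta_j$. Then $\Delta(0)>0$. At a first zero $x\le b$ of $\Delta$ we would have $u\ge0$ a.e. on $[0,x]$, and (3) would give $\Delta(x)>0$. Hence $\Delta>0$, and $u\ge0$ a.e., on $[0,b]$.

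Suppose $\theta_i=\theta_j$. Let $t\le b$ be the largest number such that $u=0$ a.e. on $[0,t]$, and assume $t<b$. We have $t>0$ because all nodes transmit near $0$. For $x>t$, put $U(x)=\int_t^x|u|>0$. By (3) and Property 2,
$$|\Delta'(x)-k_{ij}(x,x)u(x)|\le LU(x)\quad\text{a.e.}$$
It follows that
$$|\Delta|'(x)\ge k_{ij}(x,x)|u(x)|-LU(x)\quad\text{a.e.}$$
On $\{\Delta\ne0\}$ this uses $u\Delta\ge0$, and on $\{\Delta=0\}$ it uses (F1).

Near $t$ we have $k_{ij}(x,x)\ge k_0$ for some $k_0>0$. Integrating gives
$$|\Delta(x)|\ge\big(k_0-L(x-t)\big)U(x)>0$$
for $x$ slightly larger than $t$. So $\Delta$ has a constant sign there, say positive. At a first later zero $x<b$, the function $u$ would be nonnegative and not null on $[0,x]$, and (3) would give $\Delta(x)>0$. Hence $u\ge0$ a.e. on $[0,b]$.

The strategies are thus totally ordered, compatibly with the costs. For the last claim, we may assume $\theta_i\le\theta_j$ and $s_i\ge s_j$. Both terms on the right of (3) are nonnegative, so both vanish. The claim follows because $k_{ij}(x,\cdot)>0$ on $(0,1]$. □

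The next theorem shows that, just beyond any given distance, at most one node has a decision left to make. We call that node the *pivot*.

THEOREM 2. *Let $\mathbf s$ be a nested weak equilibrium on $[0,t]$, where $0\le t<1$. There is a node $p$ such that the following hold for all sufficiently small $\delta>0$.*

1. *Every extension of $\mathbf s$ to a nested weak equilibrium on $[0,t+\delta]$ satisfies*
$$s_i=1\ \ (i<p),\qquad s_i=0\ \ (i>p)\qquad\text{a.e. on }[t,t+\delta]. \tag{4}$$
2. *The extension defined by (4) and $s_p=\mathbf 1\{z_p>0\}$ satisfies $s_i=\mathbf 1\{z_i>0\}$ a.e. on $[t,t+\delta]$ for every $i$.*

PROOF. The extension in item 2 is well defined because $z_p$ does not depend on $s_p$.

Let $q$ be the number of nodes with $z_i(t)>0$, and let
$$M=\{i:z_i(t)=0\}=\{q+1,\dots,q+r\}.$$
For small $\delta$, each $z_i$ with $i\notin M$ keeps its sign on $[t,t+\delta]$ under every extension. If $M$ is empty, $p=\max(q,1)$ works.

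Suppose $M$ is not empty, so that $t>0$. Call an extension *admissible* if it is nested and, on $[t,t+\delta]$, has $s_i=1$ for $i\le q$ and $s_i=0$ for $i>q+r$.

By Theorem 1, the members of $M$ have the same cost and the same strategy on $[0,t]$. Hence $k_{ij}(t,t)$ has a common value $K>0$ for distinct $i,j\in M$. If $r=1$, set $K=1$. Likewise, $a_i(t)-\sum_{j\le q}k_{ij}(t,t)$ has a common value for $i\in M$, which we write as $K\alpha$. By Properties 1 and 2, for small $\delta$ every admissible extension satisfies
$$\Big|z_i'-K\Big(\alpha-\sum_{j\in M\setminus\{i\}}s_j\Big)\Big|\le \frac K4\quad\text{a.e. on }[t,t+\delta],\quad i\in M. \tag{5}$$

Let $\ell$ be an element of $\{0,\dots,r-1\}$ nearest to $\alpha$, and put $p=q+\ell+1$. Then $\alpha\ge\ell-\frac12$ if $\ell\ge1$, and $\alpha\le\ell+\frac12$ if $\ell\le r-2$.

Take $i\in M$. By nestedness, the sum in (5) is at most $\ell-1$ if $i<p$ and $s_p=0$. It is at least $\ell+1$ if $i>p$ and $s_p=1$. Therefore, a.e.,
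$$i<p,\ s_p=0\ \Longrightarrow\ z_i'\ge K/4,\qquad\quad i>p,\ s_p=1\ \Longrightarrow\ z_i'\le-K/4. \tag{6}$$
In both items the extension is admissible and node $p$ obeys the weak equilibrium condition, so we treat the two together.

Let $i\in M$ with $i<p$. Where $z_i<0$ we have $z_p<0$, hence $s_p=0$ and $z_i'>0$ a.e. By (F2), $z_i\ge0$. By (F1) and (6), at almost every point either $z_i>0$ or $s_p=1$. In item 1, either alternative forces $s_i=1$. In item 2, $s_p=1$ implies $z_i\ge z_p>0$, so $z_i>0$ a.e.

Let $i\in M$ with $i>p$. Where $z_i>0$ we have $z_p>0$, hence $s_p=1$ and $z_i'<0$ a.e. By (F2) applied to $-z_i$, we get $z_i\le0$, as item 2 requires. By (F1) and (6), at almost every point either $z_i<0$ or $s_p=0$. In item 1, either alternative forces $s_i=0$. □

### 3.3 Existence, Uniqueness and Shape of Nash Equilibria

We can now prove the main result.

THEOREM 3. *For every regular density and all costs, there is exactly one nested Nash equilibrium $\mathbf s^*$. The Nash equilibria are exactly the profiles obtained from $\mathbf s^*$ by permuting nodes of equal cost. If the sets $\{z_i=0\}$ are null under $\mathbf s^*$, these are also the only weak equilibria.*

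PROOF. Take two nested Nash equilibria on $[0,b]$, and let $t\le b$ be the largest number such that they agree a.e. on $[0,t]$. Suppose $t<b$. By item 1 of Theorem 2, they agree on some $[0,t+\delta]$ for all nodes other than the pivot. They then have the same $z_p$ there, and hence the same $s_p$. This contradicts the choice of $t$ and proves uniqueness on every $[0,b]$.

Let $b^*$ be the supremum of those $b$ for which a nested Nash equilibrium on $[0,b]$ exists. These equilibria are consistent by uniqueness, so by Property 1 they combine into one on $[0,b^*]$. If $b^*<1$, item 2 of Theorem 2 extends it further. Hence $b^*=1$.

The second claim follows from Theorem 1 and the symmetry of $f$. For the third, repeat the uniqueness argument with $\mathbf s^*$ and a nested weak equilibrium. Their common $z_p$ is nonzero a.e., so it still determines $s_p$. □

In particular, with distinct costs the Nash equilibrium is unique without any relabeling. We next show that finitely many changes of pivot suffice.

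THEOREM 4. *There is a finite partition of $[0,1]$ into intervals such that, on each interval, at most one of the strategies $s_i^*$ is nonconstant. If the regular density $f$ is real-analytic on a neighborhood of $[0,1]^n$, then every $s_i^*$ has finitely many rings.*

PROOF. By Theorem 2, every $t<1$ has a right neighborhood on which at most one strategy is nonconstant. By compactness, it suffices to find such a left neighborhood for every $t\in(0,1]$.

Let $M=\{i:z_i(t)=0\}$ and $r=|M|$. Strategies of nodes outside $M$ are constant near $t$, so assume $r\ge2$. By Theorem 1 and (3), the members of $M$ share a strategy $\sigma$ and a function $z$ on $[0,t]$. As in (5),
$$|z'-K(\alpha-(r-1)\sigma)|\le K/4$$
a.e. on some $(t-\delta,t)$. Here $K>0$ by Property 3, even if $t=1$.

If $\alpha\ge\frac12$, then $z'>0$ a.e. where $\sigma=0$. Either $z<0$ throughout $(t-\delta,t)$, or $z(x)\ge0$ at some point $x$ of this interval. In the latter case, (F1) and (F2) give $\sigma=1$ a.e. on $(x,t)$.

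If $\alpha<\frac12$, then $z'<0$ a.e. where $\sigma=1$. Either $z>0$ throughout, or, by (F2), $z\le0$ from some point up to $t$. In every case $\sigma$ is constant on a left neighborhood of $t$.

Now let $[t,t']$ be a cell of the partition, with $s_j^*$ constant on it for all $j\ne p$. For $x\in[t,t']$ and $j\ne p$, we have $h_j(x,\cdot)=h_j(t,\cdot)-s_j^*\mathbf 1_{[t,x)}$. Thus $z_p(x)$ is a finite linear combination of integrals of $f(x,\cdot)$ over products of fixed sets and copies of $[t,x)$. If $f$ is analytic, this expression is analytic on a neighborhood of $[t,t']$. It therefore vanishes identically or has finitely many zeros in the cell. □

The following converse shows that nestedness is nearly the only restriction on the shape of an equilibrium.

THEOREM 5. *Let all costs equal $c>0$. Let $N:[0,1]\to\{0,\dots,n\}$ have finitely many jumps, all of size one, with $N=n$ near $0$ and $N=0$ near $1$. There is a positive, symmetric $C^\infty$ density for which $s_i=\mathbf 1\{N\ge i\}$ is a Nash equilibrium and, up to relabeling, the only weak equilibrium.*

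PROOF. Put
$$w_i(x)=\int_0^xs_i,\qquad \Pi=\prod_j(1-w_j),\qquad G_i=\frac{\Pi}{1-w_i}.$$
Then $\Pi(1)>0$ and $0<G_i<1$ on $(0,1]$. Also, $G_i>G_j$ exactly when $w_i>w_j$. We first construct a smooth $B:[0,1]\to[0,1]$ such that
$$\operatorname{sign}(G_i-B)=2s_i-1\quad\text{for all $i$, except at the jumps of }N. \tag{7}$$
At each point this is a convex constraint on $B$. By a partition of unity, it suffices to construct $B$ near each point $x$.

Suppose $N$ equals a constant $k$ near $x$. Take $B=0$ if $k=n$, and $B=1$ if $k=0$. Otherwise $w_k(x)>w_{k+1}(x)$, and any constant strictly between $G_{k+1}(x)$ and $G_k(x)$ works.

Suppose node $p$ switches at $x$. Then $G_p$ is smooth near $x$. Since $N$ starts at $n$ and has unit jumps, it equals $p$ on some interval before $x$. Hence $G_i(x)<G_p(x)$ for $i>p$. Fix $0<\eta<\Pi(1)$.

- If $p$ starts transmitting, then also $G_i(x)>G_p(x)$ for $i<p$. So $B(y)=G_p(y)-\eta(y-x)$ works.
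- If $p$ stops, take $B(y)=G_p(y)+\eta(y-x)$. For $i<p$, we have $G_i\ge G_p>B$ to the left of $x$. Just to the right, $G_i(y)-G_p(y)\ge\Pi(1)(y-x)$, so again $G_i>B$.

This proves (7). We can arrange that $N=n$ and $B=0$ on some $[0,a]$, and that $N=0$ and $B=1$ on some $[b,1]$.

Choose smooth probability densities $\psi_0$ and $\psi_1$ supported in $(0,a)$ and $(b,1)$ respectively. For $\Lambda>0$, let $f$ be proportional to
$$1+\sum_i\big[c(1-B(x_i))+\Lambda\psi_0(x_i)\big]\prod_{j\ne i}\psi_1(x_j)+\sum_i\frac{B(x_i)}c\prod_{j\ne i}\psi_0(x_j).$$
We evaluate (1) with $\theta=c/(1+c)$, omitting the normalizing constant.

The term $1$ contributes $G_i-\theta$. In the $i$th term of the first sum, node $i$ always succeeds, which contributes $\theta(1-B)+(1-\theta)\Lambda\psi_0$. In the $i$th term of the second sum it always fails, which contributes $-(1-\theta)B$. Each remaining term has a factor $\psi_0(x_i)$ or $\psi_1(x_i)$. In the parts of these terms that contain $\Lambda$, node $i$ always fails. Therefore
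$$z_i=G_i-B+\big((1-\theta)\Lambda+O(1)\big)\psi_0-\big((n-1)\theta\Lambda+O(1)\big)\psi_1,$$
with the $O(1)$ terms bounded uniformly in $x$ and $\Lambda$.

For large $\Lambda$, (7) shows that $z_i$ has the sign of $2s_i-1$ outside a finite set. Theorem 3 completes the proof. □

Finally, we give a condition under which the cut-off survives. Call $f$ *repulsive* if, for all $t_2,\dots,t_n$, the probability
$$\mathbb P(X_2>t_2,\dots,X_n>t_n\mid X_1=x)$$
is nonincreasing in $x$. This is a weak form of the negative dependence of [12], and it includes independence.

THEOREM 6. *For a regular repulsive density, the Nash equilibrium is unique. Its strategies are cut-offs $s_i=\mathbf 1_{[0,t_i)}$, and nodes of equal cost have equal cut-offs.*

PROOF. Under any cut-off profile,
$$g_i(x)=\mathbb P\big(X_j>\min(x,t_j)\text{ for all }j\ne i\mid X_i=x\big)$$
is nonincreasing. Start with all $t_j=1$. Find the first $x<1$ at which some node with $t_j=1$ has $z_j(x)\le0$, and set $t_j=x$ for all such nodes. Repeat until no such $x$ remains, which takes at most $n$ steps.

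By Property 1, each step leaves every $z_j$ unchanged on $[0,x]$. In the final profile, therefore, $z_j>0$ on $[0,t_j)$. If $t_j<1$, monotonicity gives $z_j\le0$ on $[t_j,1]$. So the profile is a Nash equilibrium. Nodes of equal cost are stopped together, and uniqueness follows from Theorem 3. □

### 3.4 Examples: Repulsion, Clustering and the Role of Regularity

EXAMPLE 1 (Ginibre nodes). Let the positions $\zeta_i$ in the disk have density proportional to $\prod_{i<j}|\zeta_i-\zeta_j|^2\,e^{-\sum_i|\zeta_i|^2}$, and put $X_i=|\zeta_i|^2/R^2$. Integrating out the angles, as in Kostlan [13], gives the regular density
$$f\propto\sum_{\pi\in S_n}\prod_i x_i^{\pi(i)-1}e^{-R^2x_i}.$$
So the $X_i$ are a uniform random permutation of independent variables $Y_1,\dots,Y_n$, with densities proportional to $x^{k-1}e^{-R^2x}$. These variables increase in the likelihood ratio order.

Given $X_1=x$, the index assigned to node 1 increases stochastically with $x$. Removing a larger index leaves stochastically smaller variables for the other nodes. Thus $f$ is repulsive, and Theorem 6 applies.

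EXAMPLE 2 (A jump in throughput). Let all costs equal $c$, put $\theta=c/(1+c)$, and for small $|\epsilon|$ take
$$f=1+\epsilon\sum_{i<j}(1-2x_i)(1-2x_j).$$
The marginals are uniform. Given $X_1=x$, the probability that all other nodes lie beyond $t$ is
$$V(x,t)=(1-t)^{n-1}\Big[1+\epsilon(n-1)t(2x-1)+\epsilon\tbinom{n-1}2t^2\Big].$$
Let $t$ be the first solution of $V(t,t)=\theta$. It tends to $1-\theta^{1/(n-1)}$ as $\epsilon\to0$.

For $\epsilon\le0$, we have $V(x,t)\le\theta$ for $x\ge t$, so all nodes use the cut-off $t$. The throughput, meaning the probability that a packet is received, tends to $1-\theta^{n/(n-1)}$ as $\epsilon\uparrow0$.

For small $\epsilon>0$, let node 1 always transmit and let the others use the cut-off $t$. For $x>t$, we have $g_1(x)=V(x,t)>\theta$. For $j\ge2$ and $x>t$, (2) gives $z_j'=-(1-t)^{n-2}+O(\epsilon)<0$. So this profile is a Nash equilibrium.

By Theorem 3, every equilibrium then has throughput exactly $1$. Thus arbitrarily weak clustering overturns the conclusion of [1, Theorem 4] that nodes of equal cost behave alike.

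EXAMPLE 3 (Lipschitz continuity does not give uniqueness). Let $n=2$ and $c_1=c_2=1$. For $\xi=x-\frac12>0$ and $0<\gamma<1$, put
$$\phi(x)=\xi(\sin\log\xi-\gamma),\qquad \sigma=\mathbf 1\{\phi>0\},\qquad W(x)=\int_{1/2}^x\sigma.$$
The ratio $W/\xi$ is positive, continuous and periodic in $\log\xi$. It tends to $0$ uniformly as $\gamma\to1$. We can therefore fix $\gamma$, and then a small $\eta>0$, so that $A=W+\eta\phi$ satisfies $0<A<\xi/4$.

Set $A=0$ on $[0,\frac12]$ and $\psi(x)=(\frac12-x)^+$. The density
$$f(x,y)\propto1-16\big(A(x)\psi(y)+\psi(x)A(y)\big)$$
is symmetric, positive and Lipschitz. Let both nodes transmit on $[0,\frac12)$. Up to normalization, with $j\neq i$,
$$z_i(x)=\begin{cases}\psi(x)\big(1-8\int_0^1A\big)>0, & x<\frac12,\\[2pt] A(x)-\int_{1/2}^xs_j, & x>\frac12.\end{cases}$$
On $(\frac12,1]$, the choice $s_1=s_2=\sigma$ gives $z_1=z_2=\eta\phi$. The choice $(s_1,s_2)=(1,0)$ gives $z_1>0>z_2$. Both are Nash equilibria with null indifference sets, and neither is a relabeling of the other.

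EXAMPLE 4 (Theorem 4 needs symmetry). Let $n=3$ and $c_i=2/23$, so that $\theta_i=2/25$. With $u_i=1-x_i$ and any $0<\epsilon\le1$, take the positive polynomial density
$$f\propto1+75(u_1u_2u_3)^2+\epsilon(u_1-u_2)(u_2-u_3)(u_3-u_1).$$
It is invariant under cyclic shifts but is not symmetric. In (1), the variable $x$ now occupies the $i$th argument. We claim that *no weak equilibrium has finitely many rings for all three nodes*.

Take indices modulo 3. Suppose that node $i$ is at $u_i=u$, and that it is blocked exactly when $u_{i+1}>v$ or $u_{i+2}>w$. Up to normalization, $z_i$ equals
$$Z(u;v,w)=vw+\tfrac{25}3u^2v^3w^3-\tfrac2{25}-\tfrac23u^2+\epsilon J(u;v,w),$$
where
$$J(u;v,w)=\int_0^v\!\!\int_0^w(u-y)(y-y')(y'-u)\,dy'\,dy=-J(u;w,v).$$
The function $Z(u;u,u)=\frac13u^2+\frac{25}3u^8-\frac2{25}$ is increasing and vanishes at $\tau=1/\sqrt5$. By continuity of the $z_i$, in every weak equilibrium all nodes transmit for $u>\tau$.

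With finitely many rings, all actions would be constant for $u$ slightly below $\tau$. There $v=u$ if node $i+1$ transmits and $v=\tau$ otherwise, and likewise for $w$ and node $i+2$. Writing $\rho=u/\tau$, we find
$$Z(u;u,\tau)=\tfrac1{75}(\rho-1)^3(\rho^2+3\rho+6)+\epsilon J(u;u,\tau),$$
$$J(u;u,\tau)=-\tfrac{\tau^3}6(\tau-u)^2+O\big((\tau-u)^3\big).$$
Hence $Z(u;u,\tau)<0<Z(u;\tau,u)$ for $u$ slightly below $\tau$. Since $Z$ increases in $v$ and $w$, also $Z(u;u,u)<0<Z(u;\tau,\tau)$. Thus node $i$ transmits exactly when node $i+1$ does not, which is impossible on a cycle of length three.

## 4. EXTENSIONS AND FUTURE WORK

Theorems 1–4 also hold when the sink decodes the $\kappa$ nearest transmitters, where $1\le\kappa\le n-1$. In (1), replace the product by the indicator that fewer than $\kappa$ of the $h_j$ vanish. In $k_{ij}$, replace it by the indicator that exactly $\kappa-1$ of the $h_l$ vanish. Both indicators are symmetric multilinear polynomials in the $h$'s, and the derivations of (2) and (3) carry over. In (3), the event that fewer than $\kappa-1$ of the other $n-2$ nodes block contributes equally to $z_i$ and $z_j$.

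It remains to check the positivity of $k_{ij}(x,y)$, which the proofs use only for weak equilibria on $[0,x]$. In such a profile all nodes transmit near $0$, so each $h_l(x,\cdot)$ vanishes on a set of positive measure. If $x<1$ or $z_i(x)\ge0$, at most $\kappa-1$ of the functions $h_l(x,\cdot)$ with $l\ne i$ vanish a.e. Hence, with positive probability, exactly $\kappa-1$ of those with $l\neq i,j$ vanish. The four proofs now apply unchanged.

We have not settled whether a weak equilibrium exists for every smooth positive density that is not symmetric. Example 4 shows that such an existence theorem would have to allow infinitely many rings, even for polynomial densities.

## 5. CONCLUSIONS

The cut-off of [1] depends on the law of the node locations, but existence and uniqueness of the equilibrium hold far more generally. For every regular density, the game has one Nash equilibrium up to relabeling nodes of equal cost, and its transmission regions are nested. These regions are disks under repulsion. Under general dependence they can consist of arbitrarily many rings, and identical nodes can be forced into different roles.
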